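\documentclass[10pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{obs}{Observation}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}

\title{The approximate maximum entropy principle via counting fair coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Risteski proved that the sign of a Gaussian vector with covariance $\Sigma+\beta I$ reproduces the pairwise moments $\Sigma$ up to constant factors, while having entropy linear in the dimension $n$. We give a short, self-contained proof. Once everything but the signs of the added noise is revealed, the output is uniform on a subcube, and the expected dimension of this subcube is read off from an angle in the plane. No tail estimates or auxiliary parameters are needed. The resulting bound, $\frac{2n}{\pi}\arctan\sqrt{\beta}$ bits, holds for every $\beta>0$. It exceeds $n/3$ throughout the range of the original theorem, where the original bound is below $n/25$.
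\end{abstract}

\section{Introduction}

\textbf{Maximum entropy principle} Suppose that all we know about a distribution on $\{-1,1\}^n$ is its matrix $\Sigma$ of pairwise moments. \citet{jaynes} recommends modeling it by the distribution of largest entropy with these moments. This leads to an Ising model, which may be hard both to find and to sample. \citet{lr} showed that an easy substitute exists if one accepts constant-factor losses in the moments and in the entropy: draw a Gaussian signal with covariance $\Sigma$, add independent Gaussian noise to each coordinate, and keep the signs.

The moments of this distribution are given by a classical formula, so the substance of their theorem is the entropy bound. We derive it from one observation:
\begin{center}
\emph{Every coordinate in which the noise is larger in magnitude than the signal contributes an independent fair coin.}
\end{center}

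\noindent\textbf{Variational methods} Li and Risteski went on to use high-entropy roundings to analyze a semidefinite relaxation of the Ising log-partition function. Section~\ref{s:var} records that those guarantees follow directly from their counterparts in optimization. The proof of the main theorem lies entirely in Section~\ref{s:maxent}.

\section{Statements of results and prior work}

\textbf{Approximate maximum entropy} Entropy is measured in bits, so it is at most $n$ on $\{-1,1\}^n$. Let
\[
\mathcal{G}=\inf_{0<|t|\le 1}\frac{2}{\pi}\cdot\frac{\arcsin t}{t}=\frac{2}{\pi}.
\]
The result we reprove is the following.

\begin{thm}[{\citealp[Theorem 3.1]{lr}}]\label{t:lr}
Let $\Sigma$ be an $n\times n$ positive semidefinite matrix with unit diagonal, and let $\beta\ge 3^{-1/2}$. Let $X=\sign(g)$, where $g\sim\mathcal{N}(0,\Sigma+\beta I)$. Then $X$ can be sampled efficiently, $\E[X_iX_j]$ lies between $\frac{\mathcal{G}}{1+\beta}\Sigma_{i,j}$ and $\frac{1}{1+\beta}\Sigma_{i,j}$ for all $i\ne j$, and
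\begin{equation}\label{eq:lr}
H(X)\ \ge\ \frac{n}{25}\cdot\frac{(3^{1/4}\sqrt{\beta}-1)^2}{\sqrt{3}\,\beta}.
\end{equation}
\end{thm}

The source prints the moment bound as a chain of inequalities. Our wording makes its two implicit conventions explicit: the chain reverses when $\Sigma_{i,j}<0$, and the diagonal, where $X_i^2=1$, is excluded.

The only earlier proof of \eqref{eq:lr} that we know is the original one. It splits $g$ into signal and noise, and applies Markov's inequality twice to find, with constant probability, many coordinates where the signal is below a fixed threshold. It then bounds the min-entropy of those coordinates by a Gaussian tail estimate, and finishes by tuning two parameters. We keep the splitting and the idea of conditioning, both of which come from that proof. What changes is that each signal coordinate is compared with the magnitude of \emph{its own noise}. The selected coordinates are then exactly unbiased, and linearity of expectation replaces all the remaining steps.

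Conditioning on the magnitudes of symmetric variables is a standard symmetrization device. Here it is a probabilistic form of the inequality $h(p)\ge2\min(p,1-p)$ for binary entropy \citep{hr}, although we do not need that inequality. The moment formula is due to \citet{sheppard}. Its geometric proof, which we include, is the one used by \citet{gw} and invoked by Li and Risteski.

In neuroscience, the law of $X$ is known as a dichotomized Gaussian \citep{bb}. The closest calculation there is by \citet{mob}, who express its limiting entropy per coordinate as an integral when all correlations are equal. \citet{lv} prove a different maximum entropy property of Goemans--Williamson rounding, which concerns the continuous measure before signs are taken.

\medskip
\noindent\textbf{Provable variational methods} We also recover the variational guarantees of \citet{lr}, with their ferromagnetic factor $50$ replaced by $2$.

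\begin{thm}[Ising models, informal]\label{t:ising}
The degree-2 relaxation approximates the log-partition function of an Ising model on a graph $G$ within a factor $2$ in the ferromagnetic case. For arbitrary potentials the factor is $O(\log\chi(G))$, and hence $O(\log n)$, where $\chi(G)$ is the chromatic number.
\end{thm}

For additive guarantees from convex hierarchies, see \citet{risteski} and \citet{jkr}.

\section{Approximate maximum entropy principles}\label{s:maxent}

We prove Theorem~\ref{t:lr} in the following stronger form.

\begin{thm}[Main]\label{t:main}
Let $\Sigma$ be an $n\times n$ positive semidefinite matrix with unit diagonal, let $\beta>0$, and let $X=\sign(g)$, where $g\sim\mathcal{N}(0,\Sigma+\beta I)$. Then
\[
H(X)\ \ge\ \frac{2n}{\pi}\arctan\sqrt{\beta},
\]
and $\E[X_iX_j]$ lies between $\frac{\mathcal{G}}{1+\beta}\Sigma_{i,j}$ and $\frac{1}{1+\beta}\Sigma_{i,j}$ for all $i\ne j$.
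\end{thm}

The entropy comes first and the moments second. Both lemmas use the fact that a standard Gaussian vector in the plane points in a uniformly random direction. We ignore zeros and ties, which have probability zero.

\begin{lem}[Entropy]\label{l:entropy}
$H(X)\ge\frac{2n}{\pi}\arctan\sqrt{\beta}$.
\end{lem}

\begin{proof}
Write $g=u+\sqrt{\beta}\,z$, with $u\sim\mathcal{N}(0,\Sigma)$ and $z\sim\mathcal{N}(0,I)$ independent. Condition on $W=(u,|z_1|,\dots,|z_n|)$. This fixes the set
\[
S=\{i:\ |u_i|<\sqrt{\beta}\,|z_i|\},
\]
while the signs of $z_1,\dots,z_n$ remain independent fair coins. We have $X_i=\sign(z_i)$ for $i\in S$, and $X_i=\sign(u_i)$ for $i\notin S$. So given $W$, the vector $X$ is uniform on a subcube of dimension $|S|$. Conditioning cannot increase entropy, hence
\[
H(X)\ \ge\ H(X\mid W)\ =\ \E|S|\ =\ \sum_{i=1}^n\Pr\big[\,|u_i|<\sqrt{\beta}\,|z_i|\,\big].
\]
Since $\Sigma_{i,i}=1$, the pair $(z_i,u_i)$ is a standard Gaussian vector in the plane. The $i$th event says that it lies in one of two opposite sectors, each of angle $2\arctan\sqrt{\beta}$. Every term of the sum is therefore $\frac{2}{\pi}\arctan\sqrt{\beta}$.
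\end{proof}

\begin{lem}[Moments]\label{l:moments}
Let $i\ne j$ and $t=\Sigma_{i,j}/(1+\beta)$. Then $\E[X_iX_j]=\frac{2}{\pi}\arcsin t$, which lies between $\mathcal{G}t$ and $t$.
\end{lem}

\begin{proof}
The pair $(g_i,g_j)/\sqrt{1+\beta}$ has unit variances and covariance $t$. It is thus distributed as $(\langle a,s\rangle,\langle b,s\rangle)$, where $s$ is a standard Gaussian vector in the plane and $a,b$ are unit vectors at angle $\arccos t$. The two signs differ exactly when $s$ lies in one of two opposite sectors, each of angle $\arccos t$. Hence
\[
\E[X_iX_j]=1-2\Pr[X_i\ne X_j]=1-\frac{2}{\pi}\arccos t=\frac{2}{\pi}\arcsin t.
\]
Finally, $\arcsin$ is odd, and its convexity on $[0,1]$ gives $t\le\arcsin t\le\frac{\pi}{2}t$ there.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:main} and~\ref{t:lr}]
The two lemmas are Theorem~\ref{t:main}. To sample $X$, multiply a standard Gaussian vector by a Cholesky factor of $\Sigma+\beta I$ and take signs. If $\beta\ge3^{-1/2}$, then $\beta>1/3$ and $\arctan\sqrt{\beta}>\pi/6$, so
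\[
H(X)\ >\ \frac{n}{3}\ >\ \frac{n}{25}\left(1-\frac{1}{3^{1/4}\sqrt{\beta}}\right)^2.
\]
This is \eqref{eq:lr}.\footnote{As $(\ln 2)/3>1/25$, inequality \eqref{eq:lr} also follows if its entropy is read in nats.}
\end{proof}

\section{Provable bounds for variational methods}\label{s:var}

\textbf{Preliminaries} Let $G=([n],E)$ be a loopless graph with at least one edge. Given real potentials $J_{i,j}$, put $f(x)=\sum_{\{i,j\}\in E}J_{i,j}x_ix_j$ and
\[
\mathcal{Z}=\sum_{x\in\{-1,1\}^n}e^{f(x)},\qquad
\OPT=\max_{x\in\{-1,1\}^n}f(x),\qquad
\SDP=\max_{\Sigma\succeq0,\ \Sigma_{i,i}=1}\ \sum_{\{i,j\}\in E}J_{i,j}\Sigma_{i,j}.
\]
The relaxation of Li and Risteski adds the largest possible entropy to the semidefinite optimum. With natural logarithms, its value is $R=\SDP+n\ln2$. Two folklore lower bounds on $\ln\mathcal{Z}$ suffice to analyze it.

\begin{obs}\label{o:transfer}
If $\SDP\le K\cdot\OPT$ for some $K\ge1$, then $\ln\mathcal{Z}\le R\le(K+1)\ln\mathcal{Z}$.
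\end{obs}

\begin{proof}
Each matrix $xx^{\top}$ is feasible, so $\ln\mathcal{Z}\le\OPT+n\ln2\le R$. The largest term of $\mathcal{Z}$ gives $\ln\mathcal{Z}\ge\OPT$. Since $f$ has mean zero on the cube, Jensen's inequality gives $\ln\mathcal{Z}\ge n\ln2$. Thus $R\le K\cdot\OPT+n\ln2\le(K+1)\ln\mathcal{Z}$.
\end{proof}

\noindent\textbf{Ferromagnetic case} If all $J_{i,j}\ge0$, then $\SDP=\OPT=\sum_{\{i,j\}\in E}J_{i,j}$, because $\Sigma_{i,j}\le1$ and the all-ones vector attains equality. Observation~\ref{o:transfer} gives the factor $2$. The constraints $\Sigma_{i,j}\ge0$, which Li and Risteski add in this case, do not change the optimum.

\medskip
\noindent\textbf{General case} Like the original argument, this case relies on \citet{ammn}. Their Grothendieck inequality for graphs states that there is an absolute constant $C$ such that $\SDP\le C\ln\chi(G)\cdot\OPT$ for every $G$ and $J$ as above. Observation~\ref{o:transfer} gives the factor $1+C\ln\chi(G)$, which completes the proof of Theorem~\ref{t:ising}.

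\section{Conclusion}

Goemans--Williamson rounding with added noise is a mixture of uniform distributions on subcubes. Their mean dimension is exactly $\frac{2n}{\pi}\arctan\sqrt{\beta}$, whatever the correlations are. This proves the entropy bound of Li and Risteski and extends it to all positive noise levels. The new bound tends to the maximum possible value $n$ as $\beta\to\infty$.

\end{document}
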